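\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ft}[1]{#1^{\mathrm{ft}}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\Imag}{Im}

\title{\bf Confidence intervals without Gaussianity for sparsely observed curves with measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a functional predictor is measured with error at a bounded number of times, the mean response of a new subject cannot be predicted consistently, and an interval is reported instead. Existing intervals assume Gaussian scores and errors. We remove this assumption. If the regression noise is independent of the curve and has an exponential moment, two measurements per subject identify the conditional law of the mean response, and intervals with asymptotically exact conditional coverage can be constructed. For ordinary smooth distributions that vary smoothly with the observed record, we find the minimax rate of the coverage error and attain it adaptively. The rate requires no condition on the eigenvalues of the covariance operator: the ill-posedness of the slope costs nothing. The reason is an identity for the noise distribution whose error is quadratic in the error of the slope. We also show that the slope is the only direction in which the law of a score is identified in general, and that no finite set of conditional moment restrictions can replace independence.
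\end{abstract}

\section{Introduction}\label{sec:intro}

Scalar-on-function regression describes a response $Y$ through a random curve $X$ on $[0,1]$:
\begin{equation}\label{eq:model}
Y=\eta+\eps,\qquad \eta=\eta(X)=\mu_Y+\int\beta(X-\mu_X).
\end{equation}
Here $\mu_X$ and $\mu_Y$ are the means, $\beta\in L^2[0,1]$ is the slope, and the centered noise $\eps$ is independent of $X$. We write $v_A$ for the auto-covariance function of $X$, and $\phi_Z$ for the characteristic function of a random variable or distribution $Z$. In longitudinal studies the curve is not available. A subject supplies only the record
\[
W=\{L;\ T_1,\ldots,T_L;\ \tX(T_1),\ldots,\tX(T_L)\},\qquad \tX(T_\ell)=X(T_\ell)+e_\ell,
\]
where $2\le L\le m$ for a fixed $m$, the times $T_\ell$ have density $f$, and the $e_\ell$ are centered measurement errors. We observe independent copies of $(Y,W)$ and the record $W^*$ of a new subject, and we ask about that subject's mean response $\eta(X^*)$.

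\subsection{Introduction to predictive distributions}

However large the training sample is, $W^*$ does not determine $\eta(X^*)$. What can be known is the predictive distribution
\[
F(y\mid w)=\Pr(\eta\le y\mid W=w),
\]
whose characteristic function we denote by $\phi(u\mid w)$. A procedure returns upper confidence limits $\hat q_\alpha(w)$, nondecreasing in $\alpha\in(0,1)$. We measure its quality by the conditional coverage error
\begin{equation}\label{eq:CE}
\CE=\int\sup_{0<\alpha<1}\big|F\{\hat q_\alpha(w)\mid w\}-\alpha\big|\,P_W(\mathrm{d}w),
\end{equation}
which is a function of the training sample. If $F(\cdot\mid w)$ is continuous, the conditional coverage of $[\hat q_{\alpha/2}(w),\hat q_{1-\alpha/2}(w)]$ differs from $1-\alpha$ by at most twice the integrand.

\citet{YMW} built intervals for mean responses from principal component scores, and described the Gaussian assumption as crucial for sparse data. \citet{ZL} obtained an interval for $\eta(X^*)$ from partial least squares; their Corollary~1 assumes that scores and measurement errors are jointly Gaussian. \citet{GDM} made $F(\cdot\mid w)$ the explicit target and derived rates for it, again for Gaussian processes. Point estimation has since been settled without Gaussianity: \citet{YYa,YYb} give minimax rates for the slope, which depend on the spectrum of $v_A$. These results do not yield an interval for $\eta(X^*)$. Neither do prediction intervals for $Y^*$, whose target includes the noise.

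The obstacle is clear. The variable $\eta$ depends on the whole curve and is never observed, while the data reveal at most the $m$-dimensional distributions of $X$. In particular, they reveal only the first $m$ moments of a typical score. It is natural to expect that the remainder of the law of $\eta$ must be supplied by assumption. We show that it need not be.

\subsection{Sparsity and repeated measurements}

The single product $\beta(T_1)\tX(T_1)/f(T_1)$ is conditionally unbiased for $\int\beta X$. It is useless as a prediction. Together with $Y$, however, it forms a pair of measurements of $\eta$, and such pairs can identify a latent law \citep{Kot}. \citet{Sch} showed that conditional unbiasedness of the second measurement is enough. For a scalar latent variable, estimators and rates are given by \citet{LV}, \citet{BR}, \citet{CK}, \citet{KO}, \citet{CZ} and \citet{CGL}.

In our problem the second measurement involves $\beta$, the solution of an ill-posed equation with an unknown operator. With no condition on that operator, our preliminary fit of $\eta$ is accurate only to about $n^{-1/4}$, and Kotlarski's identity inherits this error. Our main device is a second identity, \eqref{eq:id2} below, in which the error of the fit is squared. The resulting method is called DICE (Deconvolution Intervals for Curves with Errors).

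Section~\ref{sec:method} describes DICE. Section~\ref{sec:theory} states its consistency, its minimax optimality and the limits of identification. Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusion} concludes. A regression smoother is described in Appendix~\ref{app:smoother}; assumptions and proofs are in Appendix~\ref{app:proofs}.

\section{Methodology}\label{sec:method}

\subsection{Estimation and prediction}

Let $\mathcal H$ be the Sobolev space on $[0,1]$ of a fixed order greater than $1/2$, and let $\Theta=\mathbb R\oplus\mathcal H$ have norm $\|\cdot\|$. For $\theta=(c,g)\in\Theta$ define
\[
D_\ell=Y-c-g(T_\ell)\tX(T_\ell)\quad(\ell=1,2),\qquad \Delta=\Delta_\theta=\eta-c-\int gfX .
\]
The residuals $D_1,D_2$ are observable. The error $\Delta$ vanishes at $\theta_0=(\mu_Y-\int\beta\mu_X,\ \beta/f)$, so $f$ never has to be estimated. Given $(X,\eps)$, the two residuals are independent with common mean $\eps+\Delta$.

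Whenever $\phi_Y(u)\ne0$, introduce the complex-valued tilted expectation
\[
\E_uG=\E(Ge^{\ii uY})/\phi_Y(u),
\]
with $\cov_u(G,G')=\E_u(GG')-\E_uG\,\E_uG'$ and $\var_uG=\cov_u(G,G)$. Because $e^{\ii uY}=e^{\ii u\eta}e^{\ii u\eps}$, the tilted expectation of a function of $\eps$ times a function of $X$ factorizes. Put $\psi=-\ii\phi_\eps'/\phi_\eps$. Then $\psi(u)=\E_u\eps$, $\psi'(u)=\ii\var_u\eps$ and $\psi(0)=0$. Conditioning on $(X,\eps)$ gives
\begin{align}
\E_uD_1&=\psi(u)+\E_u\Delta,\label{eq:id1}\\
\ii\cov_u(D_1,D_2)&=\psi'(u)+\ii\var_u\Delta.\label{eq:id2}
\end{align}
At $\Delta=0$, \eqref{eq:id1} is the identity of \citet{Kot} and \citet{Sch}. Second derivatives of log characteristic functions were used by \citet{BR} in linear factor models. The point of \eqref{eq:id2} is that it has no term linear in $\Delta$: it is orthogonal to the slope in the sense of \citet{CCD}.

Let the training sample have $2n$ subjects. Write $\Pn'$ and $\Pn$ for averages over its first and second halves, and put $\lambda_n=n^{-1/2}\log n$. Since $\E(D_1D_2)=\E\eps^2+\E\Delta^2$, we take
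\begin{equation}\label{eq:pilot}
\hat\theta=\arg\min_{\theta\in\Theta}\ \{\Pn'(D_1D_2)+\lambda_n\|\theta\|^2\},
\end{equation}
and $\hat\theta=0$ if there is no unique minimizer. This is a two-point version of the pooling-ridge estimator of \citet{YYa}. From now on the residuals are evaluated at $\hat\theta$. Let $\hat\phi_Y$, $\widehat\E_u$ and $\widehat{\cov}_u$ be the versions of $\phi_Y$, $\E_u$ and $\cov_u$ based on $\Pn$. The regression function
\[
r(u,w)=\E(e^{\ii uY}\mid W=w)=\phi_\eps(u)\,\phi(u\mid w)
\]
is estimated by the smoother $\hat r$ of Appendix~\ref{app:smoother}. It remains to remove the factor $\phi_\eps$, which we do in two ways. In both,
\[
\hat q_\alpha(w)=\inf\{y:\hat F(y\mid w)\ge\alpha\}.
\]

The first version, DICE.M, uses minimum distance, as \citet{Neu} did for panel data. It tolerates zeros of characteristic functions. Choose $\hat Q$, among distributions with second moment at most $1+\Pn Y^2$, to minimize
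\begin{equation}\label{eq:md1}
\int_0^\infty\big|\hat\phi_Y(u)\phi_Q'(u)-\ii\,\Pn(D_1e^{\ii uY})\phi_Q(u)\big|e^{-u}\dd u .
\end{equation}
Then choose $\hat F(\cdot\mid w)$, among all distributions $H$, to minimize
\begin{equation}\label{eq:md2}
\int_0^\infty\big|\phi_{\hat Q}(u)\phi_H(u)-\hat r(u,w)\big|e^{-u}\dd u .
\end{equation}
Measurable minimizers to within $1/n$ are sufficient.

The second version, DICE.F, uses Fourier inversion. It applies \eqref{eq:id2} at low frequencies and \eqref{eq:id1} at high frequencies. Given cut-offs $\hat u_0\le\hat u_1$, let
\[
\hat\psi(u)=\begin{cases}
\ii\int_0^u\widehat{\cov}_v(D_1,D_2)\dd v,&0\le u\le\hat u_0,\\
\widehat\E_uD_1,&\hat u_0<u\le\hat u_1,
\end{cases}
\qquad
\hat\phi(u\mid w)=\hat r(u,w)\exp\Big(-\ii\int_0^u\hat\psi\Big).
\]
Following the inversion formula of \citet{GP}, set
\[
\hat F(y\mid w)=\frac12-\frac1\pi\int_{1/n}^{\hat u_1}\Imag\{e^{-\ii uy}\hat\phi(u\mid w)\}\frac{\mathrm{d}u}{u}
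\qquad(|y|\le n^{1/2}),
\]
with $\hat F=0$ to the left of this range and $\hat F=1$ to the right.

\subsection{Selection of cut-off frequencies}

Both cut-offs are read from the responses alone. With $\hat J(u)=\int_0^u|\hat\phi_Y|^{-2}$, put
\[
\hat u_1=\inf\{u\ge0:\hat J(u)\ge n\ \text{ or }\ |\hat\phi_Y(u)|\le\lambda_n\},\qquad
\hat u_0=\min\big[\hat u_1,\ \inf\{u\ge0:\hat J(u)\ge n^{1/2}\}\big].
\]
To see the reason for switching, suppose that $|\phi_Y(u)|$ decays like $u^{-\kappa}$ and that $\Delta$ has size $\delta\approx n^{-1/4}$. Our bounds for the error in $\log\phi_\eps(u)$ are then
\[
n^{-1/2}u^{\kappa+1/2}+\delta u\quad\text{using \eqref{eq:id1}},\qquad
n^{-1/2}u^{\kappa+3/2}+\delta^2u^2\quad\text{using \eqref{eq:id2}}.
\]
The second is smaller below $\hat u_0$ and the first is smaller above it.

\section{Asymptotic properties}\label{sec:theory}

Conditions (C1)--(C7) are listed in Appendix~\ref{app:proofs}. The first two formalize the sampling scheme and ask for fourth moments. Condition (C3) holds if $\eps$ has an exponential moment, or if $\phi_Y$ has no zeros. In the former case, nothing beyond moments is assumed about the laws of the curve and the measurement errors, or about $v_A$.

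\begin{Theorem}\label{thm:cons}
Assume (C1)--(C3). The law of $(Y,W)$ determines the law of $\eps$, and determines $F(\cdot\mid w)$ for $P_W$-almost every $w$. For DICE.M, the L\'evy distance between $\hat F(\cdot\mid W^*)$ and $F(\cdot\mid W^*)$ tends to zero in probability. If $F(\cdot\mid w)$ is continuous for almost every $w$, then $\CE\to_p0$.
\end{Theorem}

The continuity holds, for instance, if $e_1$ has a density and $\eta$ has no atoms, since the conditional law of $X$ is then absolutely continuous with respect to its marginal law.

For rates, fix $a>1$, $\kappa>a+1$, an integer $s\ge1$ and a constant $K$. Let $\mathcal P$ be the class of models satisfying (C1) and (C4)--(C7). In these models $|\phi_Y(u)|$ decays no faster than $|u|^{-\kappa}$, while $\phi(u\mid w)$ decays at least like $|u|^{-a}$ and has $s$ derivatives in $w$. Tilted second moments are bounded, and $\beta/f$ lies in a ball of $\mathcal H$. There is no condition on eigenvalues, on their gaps, or on the position of $\beta$ relative to the eigenfunctions. The slope need not even be identifiable.

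\begin{Theorem}\label{thm:upper}
For DICE.F, uniformly over $\mathcal P$,
\[
\CE=O_p\big\{n^{-a/(2\kappa+1)}+n^{-s/(2s+2m)}(\log n)^C\big\},
\]
where $C$ depends only on the constants defining $\mathcal P$. The procedure does not use $a$, $\kappa$, $s$ or $K$.
\end{Theorem}

The second term is the usual rate for regression on a record of dimension $2m$. The first cannot be improved, even by someone who knows the slope.

\begin{Theorem}\label{thm:lower}
If $K$ is sufficiently large, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\hat q}\ \sup_{\mathcal P}\ \Pr\{\CE\ge c\,n^{-a/(2\kappa+1)}\}\ge c .
\]
This remains true when $\beta$, $\mu_X$, $v_A$, $f$ and the law of $e_1$ are known. Consequently, if $s>2am/(2\kappa+1-2a)$, the minimax rate of the coverage error is $n^{-a/(2\kappa+1)}$, and DICE.F attains it adaptively with no logarithmic loss.
\end{Theorem}

The lower bound is proved with constant curves and a known slope. Thus the functional problem, however ill-posed, is no harder than its scalar submodel. The exponent $a/(2\kappa+1)$ can be arbitrarily close to $1/2$, well beyond the guaranteed accuracy of \eqref{eq:pilot}.

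Our last result shows why the target and the independence assumption matter. Consider a model satisfying (C1) in which $X$, $\eps$ and $e_1$ are Gaussian, $\var\eps>0$ and $\beta\ne0$. Suppose that $\mu_X$ and $v_A$ are continuous and that the reproducing kernel Hilbert space of $v_A$ contains $C_c^\infty(0,1)$. Brownian motion and the Mat\'ern processes qualify. Call a second model \emph{equivalent} to this one if it gives the same law to $(Y,W)$.

\begin{Theorem}\label{thm:limits}
For every such Gaussian model and every $m\ge2$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Let $h\in L^2[0,1]$. The score $\int h(X-\mu_X)$ has the same law in all equivalent models satisfying (C1) and (C2) if and only if $h$ is a multiple of $\beta$.
\item For each integer $q\ge1$ there is an equivalent model with the same $\beta$, in which $\eps$ depends on $X$, the conditional moments $\E(\eps^j\mid X)$, $j\le q$, equal their Gaussian values, and $\eta$ has a different law. No procedure has $\CE\to_p0$ in both models.
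\end{enumerate}
\end{Theorem}

\begin{Remark}
By (a), the Gaussianity of principal component or partial least squares scores cannot in general be verified from sparse data. Nor can it be relaxed by estimating the laws of the scores and then combining them. Those laws are not identified, although the law of the combination $\eta$ is.
\end{Remark}

\begin{Remark}
One measurement per subject does not suffice. If $X(t)\equiv\xi$ and everything is Gaussian, the data determine $\var\xi+\var e_1$ but not $\var\eta=\cov(Y,\xi)^2/\var\xi$; see \citet{Rei}.
\end{Remark}

\section{Illustration}\label{sec:example}

We check that $\mathcal P$ contains skewed and severely ill-posed models. Let $\Gamma$ be a gamma random measure on $[0,1]$ with shape measure $a\dd z$ and unit scale, and let
\[
X(t)=\int k(t,z)\,\Gamma(\mathrm{d}z),\qquad Y=\int\beta X+\eps,
\]
where $k$ is smooth and positive on $[0,1]^2$ and $\beta\in\mathcal H$ is positive. The eigenvalues of $v_A$ are proportional to the squared singular values of $k$, and may decay arbitrarily fast. Take $f\equiv1$, let $\eps$ be a centered gamma variable with shape $\kappa-a$, and give $e_1$ a density $f_e(x)\propto1/\cosh\{x/(4m\|k\|_\infty)\}$. Then (C4) holds for large $K$.

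Write $H=\int h(t)k(t,\cdot)\dd t$ and $B=\int\beta(t)k(t,\cdot)\dd t$. The formula $\log\E\exp(\ii\int hX)=-a\int\log(1-\ii H)$ gives (C5). It also gives
\[
\E_u\int hX=a\int\frac{H}{1-\ii uB},\qquad \var_u\int hX=a\int\frac{H^2}{(1-\ii uB)^2}.
\]
As $\var\int hX=a\int H^2$, and similar formulas hold for $\eps$, (C6) follows.

Finally, $X=ZV$, where $Z=\Gamma[0,1]$ is independent of $V$. The curve $V$ has uniformly bounded derivatives, and $\int\beta V\ge\min B>0$. Bayes' formula writes $\phi(u\mid w)$ as a ratio. Its numerator is the average over $V$ of the Fourier transform, at $u\int\beta V$, of
\[
z^{a-1}1(z>0)\cdot e^{-z}\prod_\ell f_e\{x_\ell-zV(t_\ell)\}/f_e(x_\ell).
\]
Every derivative of the factor after the dot is $O(e^{-z/2})$, uniformly in $w$ and $V$. Hence the numerator and its $w$-derivatives are $O\{(1+|u|)^{-a}\}$. The denominator, which is the numerator at $u=0$, is bounded below. So (C7) holds for every $s$, with $K$ large enough.

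\section{Conclusion and discussion}\label{sec:conclusion}

For intervals on the mean response, Gaussianity can be replaced by independence between the curve and the regression noise. Two measurements per curve then suffice, and the optimal coverage error over $\mathcal P$ is unaffected by the ill-posedness of the regression. The proofs use \eqref{eq:pilot} only through Lemma~\ref{lem:pilot}, so any other fit with those properties, including one based on partial least squares, may be substituted.

Several questions remain. The rates concern polynomially decaying characteristic functions; Gaussian noise is covered by Theorem~\ref{thm:cons} only. We do not claim that the second term in Theorem~\ref{thm:upper} is sharp, nor that the bound on tilted moments is necessary. The results are asymptotic, and we have not studied finite-sample performance.

\appendix

\section{Regression smoother}\label{app:smoother}

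Put $A=\lceil\log^2n\rceil$. For integers $1\le j\le n$ and $1\le k\le\log n$, let $\mathcal G_{jk}$ consist of the following functions of $w$. For each value $\ell$ of $L$, they are polynomials of degree less than $k$ on each cube of side $1/j$ in the regular partition of $[0,1]^\ell\times[-A,A]^\ell$, and they vanish outside this box. Thus $\dim\mathcal G_{jk}\le C_{k,m}j^{2m}A^m$. The candidate spaces are the $\mathcal G_{jk}$ and $\{0\}$.

Divide the second half of the sample into two parts of nearly equal size. On one part, regress $\cos(uY)$ on each candidate by least squares, and truncate the fits to $[-1,1]$. Select the fit with the smallest squared error on the other part. Do the same for $\sin(uY)$, and combine the results into $\hat r(u,\cdot)$.

We use two distribution-free results of \citet[Theorems 11.3 and 7.1]{GKKW}, for responses in $[-1,1]$. The truncated least squares fit on a space $\mathcal G$ has expected squared $L^2(P_W)$ error at most $8\operatorname{dist}^2+C\dim\mathcal G\,\log n/n$, where $\operatorname{dist}$ is the distance of the regression function from $\mathcal G$. Hold-out selection among $M$ bounded fits has risk at most twice the best risk plus $C(1+\log M)/n$. Writing $\|\cdot\|_W$ for the $L^2(P_W)$ norm, we obtain for every $u$
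\begin{equation}\label{eq:reg}
\E\|\hat r(u,\cdot)-r(u,\cdot)\|_W\le C\min_{\mathcal G}\Big[\operatorname{dist}\{r(u,\cdot),\mathcal G\}+\{(1+\dim\mathcal G)\log n/n\}^{1/2}\Big].
\end{equation}
Here real and imaginary parts are approximated separately. Continuous functions of compact support are dense in $L^2(P_W)$, so the right side tends to zero in every model.

\section{Technical details: assumptions, lemmas, and proofs}\label{app:proofs}

\begin{enumerate}[label=(C\arabic*)]
\item Subjects are independent and identically distributed. The jointly measurable process $X$ and the variables $\eps,L,T_1,T_2,\ldots,e_1,e_2,\ldots$ are independent, and $2\le L\le m$. The $T_\ell$ have a common density $f$ on $[0,1]$, bounded away from zero and infinity. The $e_\ell$ have a common law, and $\E e_1=\E\eps=0$.
\item $\E Y^4+\E\tX(T_1)^4<\infty$.
\item Either $\E e^{c|\eps|}<\infty$ for some $c>0$, or $\phi_Y$ has no real zeros.
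\item $\theta_0\in\Theta$ with $\|\theta_0\|\le K$; $\E\exp\{|\tX(T_1)|/K\}\le K$; and $\eps$ has a density $f_\eps(z)\le K(1+z^2)^{-3}$.
\item $|\phi_Y(u)|\ge K^{-1}(1+|u|)^{-\kappa}$ for all $u$.
\item $|\E_uS^2|\le K\E S^2$ for all $u$ and all $S=c_0+c_1\eps+\int hX$, with real $c_0,c_1$ and real $h\in L^2[0,1]$.
\item For each value $\ell$ of $L$, the function $\phi(u\mid w)$ is $s$ times continuously differentiable in the times and measurements $(t,x)\in[0,1]^\ell\times\mathbb R^\ell$. Its partial derivatives of orders $0,\ldots,s$ are bounded by $K(1+|x|)^K(1+|u|)^{-a}$.
\end{enumerate}

Jensen's inequality gives $\int|X|f\le\E\{|\tX(T_1)|\mid X\}$, so (C4) implies a uniform bound in (C2). Below, $c$ and $C$ denote positive constants that may change between occurrences. In statements about $\mathcal P$ they are uniform over the class, and $n$ is large.

\begin{Lemma}\label{lem:quant}
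For a distribution function $F$ and limits $q_\alpha$, let $e(F)=\sup_\alpha|F(q_\alpha)-\alpha|$.
\begin{enumerate}[label=(\roman*)]
\item If $F$ is continuous and $q_\alpha=\inf\{y:\hat F(y)\ge\alpha\}$ is finite, then $e(F)\le\|\hat F-F\|_\infty$.
\item For any two distribution functions, $\|F_0-F_1\|_\infty\le e(F_0)+e(F_1)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (i), note that $\hat F<\alpha$ to the left of $q_\alpha$, while $\hat F(y_k)\ge\alpha$ along a sequence $y_k\downarrow q_\alpha$. For (ii), if $F_0(y)+e(F_0)<\alpha<1$, then $q_\alpha>y$, and so $F_1(y)\le\alpha+e(F_1)$. Thus $F_1(y)\le F_0(y)+e(F_0)+e(F_1)$, which is trivial if no such $\alpha$ exists. Now exchange $F_0$ and $F_1$.
\end{proof}

\begin{Lemma}\label{lem:pilot}
Let $\E\Delta_{\hat\theta}^2$ be computed with $\hat\theta$ held fixed. Under (C1) and (C2), $\E\Delta_{\hat\theta}^2\to_p0$ and $\|\hat\theta\|^2/n\to_p0$. Uniformly over $\mathcal P$, with probability tending to one, $\E\Delta_{\hat\theta}^2\le C\lambda_n$ and $\|\hat\theta\|\le C$.
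\end{Lemma}

\begin{proof}
Let $k_{\mathcal H}$ be the bounded reproducing kernel of $\mathcal H$. Then $D_\ell$ is the inner product of $(1,\theta)$ with $V_\ell=(Y,-1,-\tX(T_\ell)k_{\mathcal H}(T_\ell,\cdot))$. Hence
\[
|(\Pn'-\E)(D_1D_2)|\le\zeta_n(1+\|\theta\|^2)\quad\text{for all }\theta,
\]
where $\zeta_n$ is the Hilbert--Schmidt norm of $(\Pn'-\E)(V_1\otimes V_2)$. We have $\E\zeta_n^2\le\E\|V_1\|^4/n$, so $\zeta_n\le\lambda_n/2$ with probability tending to one. On this event the criterion \eqref{eq:pilot} is a strongly convex quadratic. Comparing its values at $\hat\theta$ and at any $\theta$ gives
\[
\E\Delta_{\hat\theta}^2+\tfrac12\lambda_n\|\hat\theta\|^2\le\E\Delta_\theta^2+\tfrac32\lambda_n\|\theta\|^2+\lambda_n .
\]
For the first claim, $\inf_\theta\E\Delta_\theta^2=0$ because $\mathcal H$ is dense in $L^2[0,1]$. For the second, take $\theta=\theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
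Conditionally on $\hat\theta$, the average $\Pn(D_1e^{\ii uY})$ has variance at most $C(1+\|\hat\theta\|^2)/n$. Its mean is within $(\E\Delta_{\hat\theta}^2)^{1/2}$ of $\E(\eps e^{\ii uY})=-\ii\phi_\eps'(u)\phi_\eta(u)$. Both bounds are uniform in $u$.

Let $\mathcal Q$ be the set of distributions with second moment at most $2+\E Y^2$. It is weakly compact. On it, $\phi_Q(u)$ and $\phi_Q'(u)$ are uniformly bounded and, by uniform integrability, continuous in $Q$. With probability tending to one, the constraint set in \eqref{eq:md1} lies in $\mathcal Q$ and contains the law of $\eps$. By Lemma~\ref{lem:pilot}, the criterion \eqref{eq:md1} converges in probability, uniformly on $\mathcal Q$, to the continuous function
\[
Q\mapsto\int_0^\infty|\phi_\eta|\,|\phi_\eps\phi_Q'-\phi_\eps'\phi_Q|\,e^{-u}\dd u .
\]
This vanishes at the law of $\eps$. If it vanishes at $Q$, then $\phi_Q/\phi_\eps$ is constant, and hence equal to one, on the largest interval around zero on which $\phi_Y\ne0$. Under (C3), either this interval is $\mathbb R$, or $Q$ has all the moments of $\eps$ and these determine its law. So the zero is unique, and $\hat Q$ converges weakly in probability to the law of $\eps$.

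Define
\[
d(H,H')=\int_0^\infty|\phi_\eps||\phi_H-\phi_{H'}|e^{-u}\dd u,\qquad
\xi_n(w)=\int_0^\infty\big\{|\phi_{\hat Q}-\phi_\eps|+|\hat r(u,w)-r(u,w)|\big\}e^{-u}\dd u .
\]
For every $H$, the criterion \eqref{eq:md2} differs from $d\{H,F(\cdot\mid w)\}$ by at most $\xi_n(w)$. Therefore $d\{\hat F(\cdot\mid w),F(\cdot\mid w)\}\le2\xi_n(w)+1/n$. By \eqref{eq:reg} and dominated convergence, $\xi_n(W^*)\to_p0$.

Under (C3), $\phi_\eps$ is either free of zeros or analytic, so it is nonzero almost everywhere. Convergence in $d$ therefore implies almost-everywhere convergence of characteristic functions along subsequences, and hence weak convergence. Passing to almost surely convergent subsequences proves the claim about the L\'evy distance. If $F(\cdot\mid W^*)$ is continuous, P\'olya's theorem makes the convergence uniform. Lemma~\ref{lem:quant}(i) and bounded convergence then give $\E(\CE)\to0$. Identification follows, since the estimators are functions of the data alone.
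\end{proof}

The next two lemmas concern $\mathcal P$. We condition on the first half of the sample, on the event in the last assertion of Lemma~\ref{lem:pilot}. Put
\[
U=n^{1/(2\kappa+1)},\qquad\delta=\lambda_n^{1/2},\qquad J(u)=\int_0^u|\phi_Y|^{-2},
\]
and define $u_0,u_1$ by $J(u_0)=4n^{1/2}$ and $J(u_1)=4n$. By (C4), (C5) and (C7), for $u\ge0$,
\begin{equation}\label{eq:basic}
|\phi_\eta(u)|\le\|\phi(u\mid\cdot)\|_W\le C(1+u)^{-a},\qquad u\le J(u)\le C(1+u)^{2\kappa+1}.
\end{equation}
Since $f_\eps$ is bounded, $\int_0^\infty(1+u)^{2a}|\phi_Y|^2\le C\int|\phi_\eps|^2\le C$. The Cauchy--Schwarz inequality then gives $u^{2a+2}\le CJ(u)$. As $a>1$,
\begin{equation}\label{eq:du1}
\delta u_1\le C(\log n)^{1/2}n^{-1/4+1/(2a+2)}\to0 .
\end{equation}
Polarization of (C6) gives $|\E_u(SS')|\le K(\E S^2\,\E S'^2)^{1/2}$. Therefore
\begin{equation}\label{eq:tilt}
|\E_u\Delta|\le C\delta,\qquad|\var_u\Delta|\le C\delta^2,\qquad|\E_uD_\ell|+|\E_u(D_1D_2)|\le C.
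\end{equation}
For $G\in\{D_1,D_2,D_1D_2\}$ define the centered processes
\[
N_G(u)=\Pn\{(G-\E_uG)e^{\ii uY}\}/\phi_Y(u),\qquad N_0(u)=\hat\phi_Y(u)/\phi_Y(u)-1,
\]
and let $R(u)$ be the sum of their four squared moduli. Let $M(u)=\sup_{v\le u}|\int_0^vN_{D_1}|$.

\begin{Lemma}\label{lem:noise}
For $u\le u_1$, for these three choices of $G$, and for any deterministic $\omega$ with $|\omega|\le C$,
\[
\E\Big|\int_0^u\omega N_G\Big|+\E\int_0^uR+\E M(u)\le C\{J(u)/n\}^{1/2}.
\]
\end{Lemma}

\begin{proof}
We have $\E R(u)\le Cn^{-1}|\phi_Y(u)|^{-2}$ and $J(u)/n\le4$, which deals with the middle term.

Write $D_\ell=\eps+Z_\ell$. The vector $(\eta,Z_1,Z_2)$ is independent of $\eps$, and $\E Z_\ell^4\le C$. As $(1+z^4)f_\eps(z)\le C$, integrating first over $\eps$ shows that every function $H\ge0$ satisfies
\begin{equation}\label{eq:dom}
\E\{(1+D_1^4+D_2^4)H(Y)\}\le C\int_{\mathbb R}H .
\end{equation}
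For $v<v'\le u_1$ put $J'=J(v')-J(v)$. The integral $\int_v^{v'}\omega N_G$ is the average of $n$ independent centered copies of $\xi=GH_1(Y)-H_2(Y)$, where
\[
H_1(y)=\int_v^{v'}\frac{\omega(t)e^{\ii ty}}{\phi_Y(t)}\dd t,\qquad
H_2(y)=\int_v^{v'}\frac{\omega(t)(\E_tG)e^{\ii ty}}{\phi_Y(t)}\dd t .
\]
Plancherel's theorem and \eqref{eq:tilt} give $\int|H_k|^2\le CJ'$. Hence $\E|\xi|^2\le CJ'$ by \eqref{eq:dom}, which bounds the first term.

Now take $G=D_1$ and $\omega=1$. By Cauchy--Schwarz, $\sup|H_k|^2\le C(v'-v)J'\le CnJ'$. So \eqref{eq:dom} gives $\E|\xi|^4\le CnJ'^2$, and
\[
\E\Big|\int_v^{v'}N_{D_1}\Big|^4\le3n^{-2}(\E|\xi|^2)^2+n^{-3}\E|\xi|^4\le C(J'/n)^2 .
\]
Split $[0,u]$ into $2^k$ intervals with equal increments of $J$. The largest of the corresponding integrals has $L^4$ norm at most $C2^{-k/4}\{J(u)/n\}^{1/2}$. Summing over $k\ge0$ and using continuity bounds $\E M(u)$.
\end{proof}

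\begin{Lemma}\label{lem:log}
Let $\Lambda(u)=\int_0^u(\hat\psi-\psi)$. Uniformly over $\mathcal P$, we have $cU\le\hat u_1\le u_1$ with probability tending to one, and
\[
\sup_{u\le\hat u_1}|\Lambda(u)|=O_p(1),\qquad
\int_0^{\hat u_1}|\Lambda(u)|(1+u)^{-a}\frac{\mathrm{d}u}{u}=O_p(U^{-a}).
\]
\end{Lemma}

\begin{proof}
\emph{The cut-offs.} The event $\Omega_n=\{\sup_{0\le u\le n}|\hat\phi_Y-\phi_Y|\le\lambda_n/2\}$ has probability tending to one. This follows from Hoeffding's inequality on a grid of mesh $1/n$, because the difference has Lipschitz constant at most $\Pn|Y|+\E|Y|$. We work on $\Omega_n$.

Since $\hat u_1\le n$ and $|\hat\phi_Y|\ge\lambda_n$ on $[0,\hat u_1]$, on that interval
\[
1/2\le|\phi_Y/\hat\phi_Y|\le3/2,\qquad 4\hat J/9\le J\le4\hat J .
\]
Thus $\hat u_0\le u_0$ and $\hat u_1\le u_1$. Moreover, either $J(\hat u_1)\ge4n/9$ or $|\phi_Y(\hat u_1)|\le3\lambda_n/2$. By \eqref{eq:basic} and (C5), both imply $\hat u_1\ge cU$. Likewise $\hat u_0\ge c_0U^{1/2}$ for some $c_0>0$.

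\emph{Linearization.} On $[0,\hat u_1]$ we have $\widehat\E_uG-\E_uG=N_G/(1+N_0)$, with $|1+N_0|\ge2/3$. With $\gamma(u)=\E_uD_1=\E_uD_2$, it follows that
\begin{align*}
\widehat\E_uD_1-\E_uD_1&=N_{D_1}+O(R),\\
\widehat{\cov}_u(D_1,D_2)-\cov_u(D_1,D_2)&=N_{D_1D_2}-\gamma(N_{D_1}+N_{D_2})+O(R).
\end{align*}
Set
\[
Q(v)=\Big|\int_0^v\{N_{D_1D_2}-\gamma(N_{D_1}+N_{D_2})\}\Big|+C\int_0^vR .
\]
Lemma~\ref{lem:noise} gives $\E Q(v)\le C\{J(v)/n\}^{1/2}$ for $v\le u_1$. By \eqref{eq:id2} and \eqref{eq:tilt}, for $u\le\hat u_0$,
\[
|\Lambda(u)|\le B_0(u):=\int_0^uQ+C\delta^2u^2 .
\]
Using also \eqref{eq:id1} and \eqref{eq:du1}, for every $u\le\hat u_1$,
\[
|\Lambda(u)|\le B_1(u):=\int_0^{\min(u,u_0)}Q+2M(u)+C\int_0^uR+C\delta u .
\]
These majorants do not involve the random cut-offs. Since $\{J(u_0)/n\}^{1/2}=2n^{-1/4}\le2\delta$, for $u\le u_1$ we get
\begin{equation}\label{eq:B}
\E B_0(u)\le Cu\{J(u)/n\}^{1/2}+C\delta^2u^2,\qquad
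\E B_1(u)\le C\{J(u)/n\}^{1/2}+C\delta u .
\end{equation}
The function $B_1$ is nondecreasing and $\E B_1(u_1)\le C$. This proves the bound on the supremum.

\emph{Integration.} Put $z=(1+u)/U$, so that $\{J(u)/n\}^{1/2}\le Cz^{\kappa+1/2}$ and $\delta^2=U^{-\kappa-1/2}\log n$. Recall that $\kappa-a-1>0$. We treat three ranges of $u\le u_1$.

For $u\le c_0U^{1/2}$ we have $uz\le C\min(u,1)$ and $z\le CU^{-1/2}$. By \eqref{eq:B},
\[
\E B_0(u)\le C(\log n)\,uz^{\kappa+1/2}=C(uz)\,(z^{\kappa-a-1}\log n)\,z^{a+1/2}\le C\min(u,1)\,z^{a+1/2}.
\]
For $c_0U^{1/2}<u\le U$ we have $U^{-1/2}\le Cz$, and so
\[
\delta u\le(\log n)^{1/2}U^{-(\kappa-3/2)/2}z\le CU^{-(a-1/2)/2}z\le Cz^{a+1/2}.
\]
Hence $\E B_1(u)\le Cz^{a+1/2}$ in this range. For $u>U$ we use $\E B_1(u)\le C$. The expectation on $\Omega_n$ of the integral in the statement is therefore at most
\[
C\int_0^Uz^{a+1/2}(1+u)^{-a-1}\dd u+C\int_U^\infty u^{-a-1}\dd u\le CU^{-a}.\qedhere
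\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By (C7), $F(\cdot\mid w)$ is continuous and is given by the inversion formula with an integral over $(0,\infty)$. For $|y|\le n^{1/2}$, the frequencies below $1/n$ contribute at most $\{\E(|\eta|\mid W=w)+n^{1/2}\}/n$. For $|y|>n^{1/2}$, Markov's inequality bounds $|\hat F-F|$ by $n^{-1/2}\E(|\eta|\mid W=w)$. Lemma~\ref{lem:quant}(i) and \eqref{eq:basic} yield
\begin{equation}\label{eq:CEb}
\CE\le Cn^{-1/2}+C\hat u_1^{-a}+\int_{1/n}^{\hat u_1}\|\hat\phi(u\mid\cdot)-\phi(u\mid\cdot)\|_W\frac{\mathrm{d}u}{u}.
\end{equation}
The first two terms are $O_p(U^{-a})$. Since $\hat\phi(u\mid w)=e^{-\ii\Lambda(u)}\hat r(u,w)/\phi_\eps(u)$,
\[
\|\hat\phi(u\mid\cdot)-\phi(u\mid\cdot)\|_W\le e^{|\Lambda(u)|}\{C(1+u)^{-a}|\Lambda(u)|+S(u)\},
\]
where $S(u)=\|\hat r(u,\cdot)-r(u,\cdot)\|_W/|\phi_\eps(u)|$. In view of Lemma~\ref{lem:log}, it remains to bound $\int_{1/n}^{u_1}\E S(u)\dd u/u$.

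Put $\rho(u)=n^{-1/2}/|\phi_Y(u)|$. By \eqref{eq:basic}, $n^{-1/2}/|\phi_\eps(u)|\le C(1+u)^{-a}\rho(u)$. Taylor's theorem, (C7) and the exponential moment in (C4) give
\[
\operatorname{dist}\{r(u,\cdot),\mathcal G_{js}\}\le CA^Kj^{-s}(1+u)^{-a}|\phi_\eps(u)|+Cn^{-1/2}.
\]
Hence \eqref{eq:reg} implies, for $1\le j\le n$,
\[
\E S(u)\le(\log n)^C(1+u)^{-a}\{j^{-s}+j^m\rho(u)\}.
\]
For $u\le U$, let $\bar\rho=n^{-1/2}(1+u)^\kappa$, so that $\rho\le K\bar\rho$ and $\bar\rho\le CU^{-1/2}$. Choose $j=\lceil\bar\rho^{-1/(s+m)}\rceil$ and write $\vartheta=s/(2s+2m)$. Then
\[
\E S(u)\le(\log n)^C(1+u)^{-a}\bar\rho^{\,2\vartheta}\le(\log n)^C(n^{-\vartheta}+U^{-a-\vartheta}),
\]
because a power of $1+u$ is largest at an endpoint of $[0,U]$. Integration over $[1/n,U]$ adds one logarithmic factor.

For $U\le u\le u_1$, use the candidate $\{0\}$ in \eqref{eq:reg} to get
\[
\E S(u)\le Cu^{-a}\{1+(\log n)^{1/2}\rho(u)\}.
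\]
As $\int_0^{u_1}\rho^2=4$, Cauchy--Schwarz bounds the contribution of this range by $CU^{-a}+C(\log n)^{1/2}U^{-a-1/2}$. Substituting into \eqref{eq:CEb} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\ft{g}(u)=\int e^{\ii uy}g(y)\dd y$. For $\nu>1$, let $p_\nu$ be the density with $\ft{p_\nu}(u)=(1+u^2)^{-\nu/2}$. This symmetrized gamma density is a multiple of $|y|^{(\nu-1)/2}K_{(\nu-1)/2}(|y|)$, where $K_{(\nu-1)/2}$ is the modified Bessel function. Thus $p_\nu(y)\asymp(1+|y|)^{\nu/2-1}e^{-|y|}$. Also $|\ft{p_\nu}(u)|\asymp(1+|u|)^{-\nu}$ on the strip $|\Imag u|\le7/8$. Put $p=p_a$ and $q=p_{\kappa-a}$.

\emph{The two models.} Fix an integer $N\ge\kappa+1$, and let $k$ be the $N$th derivative of a nonzero real function in $C_c^\infty(-1,1)$. Put $k_U(y)=Uk(Uy)$. We can fix $\tau>0$ so small that, for all $U\ge1$,
\[
\tau|k_U*p|\le p/2,\qquad\tau|k_U*q|\le q/2,\qquad\tau\|k\|_1\le1/2 .
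\]
In both models let $L=m$, $f\equiv\beta\equiv1$ and $X(t)\equiv\eta$, and give the measurement errors the density $f_e(x)\propto1/\cosh\{x/(8m)\}$. The densities of $(\eta,\eps)$ are
\[
\text{Model 0: }(p,\ q+\tau k_U*q),\qquad\text{Model 1: }(p+\tau k_U*p,\ q).
\]
The moments of $k$ of orders below $N$ vanish. So all four functions are centered densities, and $\mu_X$ and $v_A$ are the same in the two models.

Let $G_x(z)=\prod_{\ell\le m}f_e(x_\ell-z)/f_e(x_\ell)$. Then $|\log G_x(z)|\le|z|/8$, and every derivative of $G_x(z)$ in $(z,x)$ is $O(e^{|z|/8})$, uniformly in $x$. Hence $G_x(z)/\cosh(z/4)$ and its $x$-derivatives are Schwartz functions of $z$, uniformly in $x$. Fourier inversion gives
\[
G_x(z)=\int e^{\ii\zeta z}\mu_x(\mathrm{d}\zeta),\qquad\int\mu_x(\mathrm{d}\zeta)=G_x(0)=1,
\]
for a complex measure $\mu_x$ on the two lines $\Imag\zeta=\pm1/4$. Its density, and each $x$-derivative of its density, is $O\{(1+|\zeta|)^{-j}\}$ for every $j$, uniformly in $x$. For $|\Imag u|\le5/8$, the transforms of $pG_x$ and $(k_U*p)G_x$ are
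\[
I_x(u)=\int\ft p(u+\zeta)\mu_x(\mathrm{d}\zeta),\qquad
\tilde I_x(u)=\int\ft p(u+\zeta)\,\ft k\Big(\frac{u+\zeta}{U}\Big)\mu_x(\mathrm{d}\zeta).
\]
We shall repeatedly use $|\ft p(u+\zeta)|\le C(1+|u|)^{-a}(1+|\zeta|)^a$.

\emph{Membership in $\mathcal P$.} Condition (C4) is immediate. In both models $\phi_Y(u)=(1+u^2)^{-\kappa/2}\{1+\tau\ft k(u/U)\}$, which gives (C5). The first two derivatives of $\phi_\eta$ and $\phi_\eps$ are bounded by multiples of $|\phi_\eta|$ and $|\phi_\eps|$, and every $S$ in (C6) has the form $c_0+c_1\eps+c_2\eta$. This gives (C6). The predictive characteristic functions are
\[
\phi_0(u\mid w)=\frac{I_x(u)}{I_x(0)},\qquad
\phi_1(u\mid w)=\frac{I_x(u)+\tau\tilde I_x(u)}{I_x(0)+\tau\tilde I_x(0)}.
\]
The denominators lie in $[c,C]$, and the numerators and their $x$-derivatives are $O\{(1+|u|)^{-a}\}$. This gives (C7). All constants are independent of $n$.

\emph{Closeness of the data.} The times carry no information. Relative to $\mathrm{d}y\prod_\ell f_e(x_\ell)\dd x_\ell$, the density of the remaining data in Model 0 is
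\[
\{(q+\tau k_U*q)*(pG_x)\}(y)\ge cq(y)\ge ce^{-5|y|/4}.
\]
The difference $d_x(y)$ between the densities in Models 1 and 0 has transform
\[
\ft{d_x}(u)=\tau\ft q(u)\int\ft p(u+\zeta)\Big\{\ft k\Big(\frac{u+\zeta}U\Big)-\ft k\Big(\frac uU\Big)\Big\}\mu_x(\mathrm{d}\zeta).
\]
The derivative of $\ft k$ at $v$ is $O\{\min(1,|v|^{N-1})\}$ for $|\Imag v|\le1$. So the expression in braces is bounded in modulus by
\[
CU^{-1}(1+|\zeta|)^N\min\big[1,\{(1+|u|)/U\}^{N-1}\big].
\]
Since $N-1\ge\kappa$, we get $|\ft{d_x}(u)|\le CU^{-1}(U+|u|)^{-\kappa}$ for $|\Imag u|\le5/8$. By Plancherel's theorem on the lines $\Imag u=\pm5/8$, the $\chi^2$ divergence for one subject is at most
\[
C\sup_x\int d_x(y)^2e^{5|y|/4}\dd y\le CU^{-2\kappa-1}=C/n .
\]
The Kullback--Leibler divergence between the two training samples is therefore bounded. Every test between the models has error probabilities summing to at least some $c>0$ \citep[Theorem 2.2]{Tsy}.

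\emph{Separation of the targets.} By dominated convergence, uniformly in $x$ and $v\in[1,2]$,
\[
U^aI_x(Uv)\to v^{-a},\qquad U^a\tilde I_x(Uv)\to v^{-a}\ft k(v),\qquad\tilde I_x(0)\to0 .
\]
Thus $U^a(\phi_1-\phi_0)(Uv\mid w)=\tau v^{-a}\ft k(v)/I_x(0)+o(1)$. As $\ft k$ is entire and nonzero, there is $\chi\in C_c^\infty(1,2)$ with $\int\chi(v)v^{-a}\ft k(v)\dd v\ne0$. Let $F_0,F_1$ be the predictive distributions at $w$. Integration by parts gives, for every $w$,
\[
cU^{-a}\le\Big|\int\chi(v)(\phi_1-\phi_0)(Uv\mid w)\dd v\Big|
=\Big|\int\ft\chi(Uy)\dd(F_1-F_0)(y)\Big|\le C\|F_1-F_0\|_\infty .
\]
The two laws of $W$ have a density ratio in $[1/2,3/2]$. By Lemma~\ref{lem:quant}(ii), the coverage errors of any limits $\hat q$ under the two models therefore sum to at least $cU^{-a}$. Choosing the model with the smaller coverage error is a test, and the testing bound proves the first assertion. The last assertion follows because the stated condition on $s$ is equivalent to $s/(2s+2m)>a/(2\kappa+1)$.
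\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
Consider an equivalent model satisfying (C1) and (C2), with slope $\beta'$. Its $\phi_Y$ has no zeros, so by Theorem~\ref{thm:cons} its noise and its mean response have the original laws. It also has the same mean, auto-covariance and cross-covariance functions almost everywhere. Hence $\int(\beta-\beta')(X-\mu_X)$ has variance zero. This proves the ``if'' part of (a).

The other assertions use variants of Bernstein's example of limited independence. Given $N$, split $(0,1)$ into $NM$ equal open intervals, and let $O_k$ be the union of those whose index is congruent to $k$ modulo $N$. As $M\to\infty$, the Gram matrix of $(\beta,h)$ on $O_k$ tends to $N^{-1}$ times its value on $(0,1)$. Moreover, $C_c^\infty(O_k)$ is dense in $L^2(O_k)$. So if $h$ is not a multiple of $\beta$, we can choose $g_k\in C_c^\infty(O_k)$, $k\le N$, with
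\[
\int\beta g_k=0,\qquad\int hg_k\ne0 .
\]
For (b) we choose instead $g_k\in C_c^\infty(O_k)$ with $b_k=\int\beta g_k\ne0$.

In either case, rescale the $g_k$ so that their squared norms in the reproducing kernel Hilbert space of $v_A$ sum to at most one. Then $v_A-\sum g_k\otimes g_k$ is a covariance function, and we may write
\[
X=X_0+\sum_{k=1}^N\zeta_kg_k,
\]
where $X_0$ is Gaussian and $\zeta$ is an independent standard normal vector. The $g_k$ have disjoint supports. Given the times, $W$ therefore involves at most $m$ coordinates of $\zeta$.

Put $\Pi(z)=\prod_{k\le N}z_k1(|z_k|\le1)$. It integrates to zero in each coordinate. Among monomials of degree at most $N$, only $z_1\cdots z_N$ has a nonzero integral against it.

For (a), take $N=m+1$ and add $\tau\Pi$ to the density of $\zeta$, with $\tau>0$ small. Any $m$ coordinates remain independent standard normal variables, and $\eta$ does not involve $\zeta$. So the new model is equivalent and satisfies (C1) and (C2). The $N$th moment of $\int h(X-\mu_X)$ changes by $\tau N!\prod_k(\frac23\int hg_k)\ne0$.

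For (b), take $N=m+q+1$ and put $S=b^\top\zeta+\eps$, so that $Y=\eta(X_0)+S$. Let $M_j(x)=\E(x+\eps)^j$ in the Gaussian model. Choose bounded functions $\chi_0,\ldots,\chi_q$ on $[-1,1]$ with $\int y^i\chi_j(y)\dd y=1(i=j)$ for $0\le i,j\le q$. Add
\[
\tau\,\Pi(z)\sum_{j=0}^q\chi_j(y)M_j(b^\top z)
\]
to the joint density of $(\zeta,S)$ at $(z,y)$, keep this pair independent of $X_0$, and redefine $\eps=S-b^\top\zeta$. For small $\tau$ the result is nonnegative.

Each monomial in $M_j(b^\top z)$ involves at most $q$ coordinates. Integrating out any $q+1$ coordinates of $z$ therefore annihilates the added term. Hence the total mass is one, and the joint law of $S$ and any $m$ coordinates of $\zeta$ is unchanged. The new model is thus equivalent.

The new density of $\zeta$ is the normal density plus $\tau\Pi$. By the choice of the $\chi_j$, we still have $\E(S^j\mid\zeta)=M_j(b^\top\zeta)$ for $j\le q$. So the first $q$ conditional moments of $\eps$ given $(X_0,\zeta)$, and hence given $X$, keep their Gaussian values. The $N$th moment of $\eta$, however, changes by $\tau N!\prod_k(\frac23b_k)\ne0$.

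The two predictive distributions must then differ on a set of records of positive probability. By Lemma~\ref{lem:quant}(ii), the two coverage errors sum to at least a fixed positive constant. The data have the same law in both models, so the two errors cannot both tend to zero in probability.
\end{proof}

\end{document}
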